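\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Understanding Syntactic RAND-WALK via a Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The syntactic RAND-WALK model of Frandsen and Ge describes the composition of word embeddings through a core tensor. Their main theorem expresses the co-occurrence probabilities of up to three words in terms of the embeddings and this tensor. We give a short, self-contained proof with the same error bound. We show that replacing a partition function by its mean costs at most a constant times its relative standard deviation, and we bound this deviation using the spectral norm of the embedding matrix. Both steps hold for fixed embeddings, and both follow from one integral over the sphere. No tail bound for partition functions is needed.
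\end{abstract}

\section{Introduction}

Word embeddings are usually fitted to co-occurrence counts, and generative models help explain why this works. In the RAND-WALK model of \cite{arora2015}, the log-probability of seeing two words together is, up to a shift and a small error, proportional to the squared norm of the sum of their embeddings. \cite{frandsen2019} extended the model to syntactic pairs, such as a noun $a$ with an adjective $b$. Their main theorem says that the pair behaves like one word with embedding $v_a+v_b+T(v_a,v_b,\cdot)$, where $T$ is a tensor.

The obstacle in proving such formulas is that every word probability has a partition function in its denominator. The existing proof uses the randomness of the embeddings to show that these functions are nearly constant outside an exceptional set of probability $\exp(-\Omega(\log^2 n))$, where $n$ is the vocabulary size. This takes a concentration result for heavy-tailed sums and a tail bound for quadratic forms. The exceptional set is then controlled by a uniform lower bound on the partition functions, together with further tail estimates from \cite{arora2015}.

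In this paper we show that a variance bound is enough. The proof rests on two observations. First, by the AM--GM inequality, the reciprocal of a partition function is dominated by a single exponential. After normalization it therefore has bounded moments, and Cauchy--Schwarz lets us remove the denominators one at a time, each at the cost of its relative standard deviation.

Second, the variance of a partition function is a sum of covariances of exponentials. These are evaluated by the same integral that produces the main term of the theorem. The result is a bound in terms of the Gram matrix of the embeddings, which needs no independence between words.

We obtain the theorem as Frandsen and Ge state it, with concentration of the partition functions as a hypothesis (Theorem~\ref{thm:main}(a)). We also obtain its conclusion without that hypothesis, for all embeddings that satisfy two norm bounds (Theorem~\ref{thm:main}(b)). The prior on the embeddings is used only to check these two bounds.

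\subsection{Related work}

\paragraph{Random walk models}
The closest earlier proofs are those of \cite{arora2015} and \cite{frandsen2019}. \cite{bollegala2017} treat $k$-way co-occurrences by the same exceptional-set method. From \cite{arora2015} we keep the outer steps of the argument: average over the discourse vectors, use the slowness of the walk to merge the numerators, and evaluate a spherical integral. Our Lemma~\ref{lem:sphere} is a version of their Lemma A.5 with an explicit error term, proved here from the classical moments of the sphere.

\paragraph{Concentration of partition functions}
\cite{khalife2021} prove concentration under weaker assumptions on the random embeddings. \cite{assylbekov2019} and \cite{bollegala2021} compute variances of partition functions in related models, with respect to the draw of the embeddings. Our variance is over the discourse vector, with the embeddings fixed. Variance over the input is used as a measure of self-normalization by \cite{andreas2015}.

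\paragraph{Spectral conditions on embeddings}
\cite{mu2017} relate the fluctuations of the partition function to the singular values of the embedding matrix, through a heuristic second-order expansion. Lemma~\ref{lem:variance} is a rigorous bound in that spirit. The Gaussian analogue of the covariance computation in its proof is well known; for example, it underlies the positive random features of \cite{choromanski2021}.

\section{Preliminaries}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a real random variable $Y$, let $\|Y\|_q=(\E|Y|^q)^{1/q}$. The expression $x=y\pm\eta$ means $|x-y|\le\eta$. The letter $c$ always denotes a uniformly random unit vector in $\R^d$.

\paragraph{Tensor basics}
A tensor $T\in\R^{d\times d\times d}$ defines the trilinear form $T(x,y,z)=\sum_{i,j,k}T_{i,j,k}x_iy_jz_k$. Leaving arguments open gives a matrix $T(x,\cdot,\cdot)$ and a vector $T(x,y,\cdot)=T(x,\cdot,\cdot)^\top y$, with $\inner{T(x,y,\cdot),z}=T(x,y,z)$.

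\paragraph{A spherical integral}
For $u\in\R^d$ let $m(u)=\E\, e^{\inner{u,c}}$. The following estimate is proved in Section~\ref{subsec:auxiliary}.

\begin{lemma}\label{lem:sphere}
Let $u\in\R^d$ and $\lambda=\|u\|^2/(2d)$. Then $\max(0,\lambda-\lambda^2/d)\le\log m(u)\le\lambda$.
\end{lemma}

\section{Syntactic RAND-WALK model}
\label{sec:model}

We recall the model and then state the results, leaving the proofs to Appendix~\ref{sec:proofs}. The vocabulary is $V=\{1,\dots,n\}$.

\begin{definition}[\citealp{frandsen2019}]\label{def:model}
The syntactic RAND-WALK model generates text as follows.
\begin{enumerate}
\item Word $i$ has embedding $v_i=s_i\hat v_i$, where $0\le s_i\le\kappa$ and the $\hat v_i\sim N(0,I_d)$ are independent.
\item The discourse vectors $c_t$ form a stationary random walk. Each $c_t$ is uniform on the unit sphere, and $\|c_t-c_{t+1}\|\le\epsilon_w/\sqrt d$.
\item At time $t$ the word $w_t=a$ is emitted with probability $e^{\inner{v_a,c_t}}/Z_{c_t}$.
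\item With probability $p_{syn}$ a second word $w_t'$ is emitted, forming a syntactic pair with $w_t=a$. It equals $b$ with probability $e^{\inner{v_b,c_t}+T(v_a,v_b,c_t)}/Z_{c_t,a}$.
\end{enumerate}
\end{definition}

With $M_a=I+T(v_a,\cdot,\cdot)$, the normalizing factors are
\[
Z_c=\sum_{i=1}^n e^{\inner{v_i,c}},\qquad Z_{c,a}=\sum_{i=1}^n e^{\inner{M_a^\top v_i,c}}.
\]

\subsection{Inference in the model}

The size of the tensor is controlled by the following condition.

\begin{definition}[\citealp{frandsen2019}]\label{def:bounded}
The tensor $T$ is $(K,\epsilon)$-bounded if, for all $a,b\in V$,
\[
\|M_a\|^2\le\frac{Kd\epsilon^2}{\log^2 n},\qquad \|M_a\|_F^2\le Kd,\qquad \|T(v_a,v_b,\cdot)\|^2\le Kd.
\]
\end{definition}

Let $W$ be the $n\times d$ matrix with rows $v_i$. All that we need from the prior is a standard pair of norm bounds.

\begin{lemma}\label{lem:norms}
Let $n\ge d$ and $\gamma=8\kappa$. With probability at least $1-ne^{-3d}-e^{-n}$ over the embeddings,
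\[
\max_i\|v_i\|\le\gamma\sqrt d\qquad\text{and}\qquad\|W\|\le\gamma\sqrt n.
\]
\end{lemma}

From now on the embeddings and the tensor are fixed. As in \cite{frandsen2019}, we assume that $T$ is $(K,\epsilon)$-bounded, that $\max_i\|v_i\|\le\gamma\sqrt d$, and that $n$ is large. The numbers $K$ and $\gamma$ are constants, on which $O(\cdot)$ may depend. Put $B=\gamma+\sqrt K$.

By a \emph{partition function} we mean any function of the form
\[
S(c)=\sum_{i=1}^n e^{\inner{x_i,c}},\qquad \|x_i\|\le B\sqrt d.
\]
Both $Z_c$ and $Z_{c,a}$ are partition functions, since $M_a^\top v_i=v_i+T(v_a,v_i,\cdot)$. We denote the mean and the relative standard deviation of $S$ by
\[
\mu(S)=\E\,S(c),\qquad \sigma(S)=\|S(c)/\mu(S)-1\|_2 .
\]

\begin{lemma}[Concentration of partition functions]\label{lem:variance}
Let $S$ be a partition function and let $X$ be the matrix with rows $x_i$. Then
\[
\sigma(S)^2=O\left(\frac{\|X\|^2}{nd}+\frac1d\right).
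\]
\end{lemma}

This lemma takes the place of Lemma 1 of \cite{frandsen2019}. The conclusion of their lemma, which is the hypothesis of their main theorem, is that constants $Z$ and $Z_a$ satisfy
\begin{equation}\label{eq:events}
\Pr_c\big[|Z_c-Z|\le\epsilon_zZ\big]\ge1-\delta,\qquad
\Pr_c\big[|Z_{c,a}-Z_a|\le\epsilon_{z,a}Z_a\big]\ge1-\delta.
\end{equation}
Here $\delta=\exp(-\Omega(\log^2n))$, and the relative errors $\epsilon_z=\tilde O(1/\sqrt n)$ and $\epsilon_{z,a}=O(\epsilon)+\tilde O(1/\sqrt n)$ are small. For us it is enough that they are at most $1/2$.

Condition on a single word being emitted at time $t$ and a pair at time $t+1$, and set
\begin{align*}
p(a)&=\Pr[w_{t+1}=a], & p(w,a)&=\Pr[w_t=w,\ w_{t+1}=a],\\
p([a,b])&=\Pr[w_{t+1}=a,\ w'_{t+1}=b], & p(w,[a,b])&=\Pr[w_t=w,\ w_{t+1}=a,\ w'_{t+1}=b].
\end{align*}

\begin{theorem}\label{thm:main}
For all $w,a,b\in V$, the formulas
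\begin{align*}
\log p(a)&=\frac{\|v_a\|^2}{2d}-\log Z\pm\epsilon_p,\\
\log p(w,a)&=\frac{\|v_w+v_a\|^2}{2d}-2\log Z\pm\epsilon_p,\\
\log p([a,b])&=\frac{\|v_a+v_b+T(v_a,v_b,\cdot)\|^2}{2d}-\log Z-\log Z_a\pm\epsilon_p,\\
\log p(w,[a,b])&=\frac{\|v_w+v_a+v_b+T(v_a,v_b,\cdot)\|^2}{2d}-2\log Z-\log Z_a\pm\epsilon_p
\end{align*}
hold in each of the following two cases.
\begin{enumerate}
\item[(a)] If $Z$ and $Z_a$ satisfy \eqref{eq:events}, they hold with $\epsilon_p=O(\epsilon+\epsilon_w+1/d)+\tilde O(1/\sqrt n)$.
\item[(b)] If $\|W\|\le\gamma\sqrt n$, they hold with $Z=\E Z_c$, $Z_a=\E Z_{c,a}$ and $\epsilon_p=O(\epsilon/\log n+\epsilon_w+1/\sqrt d)$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with the original theorem}

Part (a) is Theorem 1 of \cite{frandsen2019}, with $O(1/d)$ in place of $\tilde O(1/d)$. Its proof uses neither Lemma~\ref{lem:norms} nor Lemma~\ref{lem:variance}.

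Part (b), together with Lemma~\ref{lem:norms}, replaces their whole argument from the prior to the four formulas. That argument is carried out under the standing assumptions $\epsilon<1$ and $d\ge\log^2n/\epsilon^2$ (their Section B.1).\footnote{Up to the factor $K$, the second assumption is essentially forced. If $Kd\epsilon^2<\log^2n$, then $\|M_a\|<1$ and so $T(v_a,e_1,e_1)<0$ for every $a$. All the $\hat v_a$ then lie in a half-space through the origin. By \cite{wendel1962} this has probability $2^{1-n}\sum_{k<d}\binom{n-1}{k}$, which is $e^{-\Omega(n)}$ for $n\ge3d$.}
Under these assumptions Lemma~\ref{lem:norms} fails with probability $\exp(-\Omega(\log^2n))$, and $1/\sqrt d\le\epsilon/\log n$. The error in (b) is then
\[
\epsilon_p=O(\epsilon/\log n+\epsilon_w),
\]
which improves on the original bound. We do not reprove the tail estimate \eqref{eq:events}, because this route never uses it. For $Z_c$ alone, our deviation $O(1/\sqrt d)$ is weaker than the $\tilde O(1/\sqrt n)$ in \eqref{eq:events}, but it is absorbed by the error that the theorem already allows for the tensor.

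Since (b) is deterministic, $T$ may depend on the embeddings in any way, as a learned tensor does. The Frobenius condition in Definition~\ref{def:bounded} is never used. Finally, if the factor $\log^2n$ is deleted from that definition, the same proof gives $\epsilon_p=O(\epsilon+\epsilon_w+1/\sqrt d)$. Frandsen and Ge suspected that this factor was an artifact, and it is the condition without it that they test experimentally.

\section{Consequence for learning}

The approach to learning in \cite{frandsen2019} is motivated by the three-word pointwise mutual information
\[
PMI3(a,b,w)=\log\frac{p(w,[a,b])\,p(a)\,p(b)\,p(w)}{p(w,a)\,p(w,b)\,p([a,b])}.
\]
Their Corollary 1 gives an approximate Tucker decomposition of this tensor. It follows from either case of Theorem~\ref{thm:main}, by the same calculation as in their paper.

\begin{corollary}\label{cor:pmi}
In both cases of Theorem~\ref{thm:main}, $PMI3(a,b,w)=\frac1dT(v_a,v_b,v_w)\pm7\epsilon_p$.
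\end{corollary}

\appendix

\section{Omitted proofs for Section~\ref{sec:model}}
\label{sec:proofs}

Section~\ref{subsec:partition} bounds the moments and the variance of a partition function. Section~\ref{subsec:main} proves the theorem. Section~\ref{subsec:auxiliary} contains the spherical integral and the Gaussian norm bounds.

\subsection{Concentration of partition functions}
\label{subsec:partition}

\begin{lemma}\label{lem:moments}
A partition function $S$ with mean $\mu$ satisfies $n\le\mu=O(n)$, $\|S/\mu\|_8=O(1)$ and $\|\mu/S\|_8=O(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sphere}, $\mu=\sum_i m(x_i)\ge n$, and
\begin{equation}\label{eq:exp}
\|e^{\inner{u,c}}\|_8=m(8u)^{1/8}\le e^{4\|u\|^2/d}=O(1)\qquad\text{whenever }\|u\|\le3B\sqrt d.
\end{equation}
The triangle inequality gives $\mu\le\|S\|_8=O(n)$. Let $\bar x=\frac1n\sum_ix_i$, so that $\|\bar x\|\le B\sqrt d$. By AM--GM we have $S(c)\ge ne^{\inner{\bar x,c}}$, and \eqref{eq:exp} with $u=-\bar x$ gives $\|1/S\|_8=O(1/n)$.
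\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Let $G=XX^\top/d$ and $\alpha_i=e^{\|x_i\|^2/(2d)}$. Then $|G_{ij}|\le B^2$ and $\alpha_i=O(1)$. Lemma~\ref{lem:sphere} gives
\[
m(x_i+x_j)\le\alpha_i\alpha_j\,e^{G_{ij}},\qquad
m(x_i)\,m(x_j)\ge\alpha_i\alpha_j\,e^{-B^4/(2d)}\ge\alpha_i\alpha_j\Big(1-\frac{B^4}{2d}\Big).
\]
Since $e^{G_{ij}}=1+G_{ij}+O(G_{ij}^2)$, it follows that
\[
\Var S=\sum_{i,j}\big(m(x_i+x_j)-m(x_i)\,m(x_j)\big)\le\alpha^\top G\alpha+O\big(\|G\|_F^2+n^2/d\big).
\]
We have $\alpha^\top G\alpha\le\|\alpha\|^2\|G\|=O(n\|G\|)$. As $G$ is positive semidefinite, we also have $\|G\|_F^2\le\|G\|\tr G=O(n\|G\|)$. Divide by $\mu(S)^2\ge n^2$ and use $\|G\|=\|X\|^2/d$.
\end{proof}

\subsection{Estimating the correlations}
\label{subsec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat the four formulas together. By Definition~\ref{def:model}, each of the four probabilities has the form
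\[
p=\E\prod_{j=1}^k\frac{e^{\inner{u_j,c^{(j)}}}}{S_j(c^{(j)})},\qquad k\le3,
\]
where each $S_j$ is a partition function and $c^{(j)}\in\{c_t,c_{t+1}\}$. The factors for the words $w$, $a$ and $b$, when present, are
\[
\frac{e^{\inner{v_w,c_t}}}{Z_{c_t}},\qquad
\frac{e^{\inner{v_a,c_{t+1}}}}{Z_{c_{t+1}}},\qquad
\frac{e^{\inner{v_b+T(v_a,v_b,\cdot),\,c_{t+1}}}}{Z_{c_{t+1},a}}.
\]
Thus $u=\sum_ju_j$ is the vector in the corresponding formula, and $\|u\|\le3B\sqrt d$. Define
\[
R_j=\frac{S_j(c^{(j)})}{\mu(S_j)},\qquad Y_0=e^{\inner{u,c_{t+1}}},\qquad Y_j=\frac{Y_0}{R_1\cdots R_j}.
\]
Because $|\inner{v_w,c_t-c_{t+1}}|\le\gamma\epsilon_w$, we have
\[
\log p=\log\E Y_k-\sum_j\log\mu(S_j)\pm\gamma\epsilon_w .
\]

We now remove the denominators one at a time. Each $Y_j$ is a product of at most four factors whose $L^8$ norms are $O(1)$, by \eqref{eq:exp} and Lemma~\ref{lem:moments}. H\"older's inequality gives $\|Y_j\|_2=O(1)$, whatever the dependence between the factors. By Cauchy--Schwarz,
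\[
|\E Y_{j-1}-\E Y_j|=\big|\E[Y_j(R_j-1)]\big|\le\|Y_j\|_2\,\sigma(S_j)=O(\sigma(S_j)).
\]
Also $\E\log Y_0=0$ and $\E\log R_i\le\log\E R_i=0$, so Jensen's inequality gives $\E Y_j\ge e^{\E\log Y_j}\ge1$ for every $j$. The logarithm is $1$-Lipschitz on $[1,\infty)$, hence $\log\E Y_k=\log\E Y_0\pm O(\sum_j\sigma(S_j))$. Applying Lemma~\ref{lem:sphere} to $\E Y_0=m(u)$, we obtain
\begin{equation}\label{eq:master}
\log p=\frac{\|u\|^2}{2d}-\sum_j\log\mu(S_j)\pm O\Big(\sum_j\sigma(S_j)+\epsilon_w+\frac1d\Big).
\end{equation}
Both parts of the theorem follow from this estimate.

\emph{Part (a).} Let $(S,A,\eta)$ be $(Z_c,Z,\epsilon_z)$ or $(Z_{c,a},Z_a,\epsilon_{z,a})$, and write $\mu=\mu(S)$. By \eqref{eq:events}, Cauchy--Schwarz and Lemma~\ref{lem:moments},
\[
\sqrt{\mu^2\sigma(S)^2+(\mu-A)^2}=\|S-A\|_2\le\eta A+\delta^{1/4}\|S-A\|_4\le\eta A+O(\delta^{1/4})(A+\mu).
\]
Since $\eta\le1/2$ and $n$ is large, the resulting bound on $|\mu-A|$ forces $1/4\le\mu/A\le2$. The same inequality then shows that $\sigma(S)$ and $|\log\mu-\log A|$ are both $O(\eta+\delta^{1/4})$. This is $O(\epsilon)+\tilde O(1/\sqrt n)$, and substituting in \eqref{eq:master} proves (a).

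\emph{Part (b).} Apply Lemma~\ref{lem:variance} with $X=W$ and with $X=WM_a$. Since $\|W\|\le\gamma\sqrt n$,
\[
\sigma(Z_c)=O\Big(\frac1{\sqrt d}\Big),\qquad
\sigma(Z_{c,a})=O\Big(\frac{\|M_a\|+1}{\sqrt d}\Big)=O\Big(\frac{\epsilon}{\log n}+\frac1{\sqrt d}\Big).
\]
Substituting in \eqref{eq:master} proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pmi}]
Apply Theorem~\ref{thm:main} to the seven probabilities in $PMI3$. The terms $\log Z$ and $\log Z_a$ cancel. After expanding the squared norms, only $\inner{v_w,T(v_a,v_b,\cdot)}/d$ remains.
\end{proof}

\subsection{Auxiliary lemmas}
\label{subsec:auxiliary}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
A vector $z\sim N(0,I_d)$ can be written as $z=\|z\|c$ with $\|z\|$ independent of $c$. Therefore
\[
\E\inner{u,c}^{2k}=\frac{\E\inner{u,z}^{2k}}{\E\|z\|^{2k}}=\frac{(2k)!}{2^kk!}\cdot\frac{\|u\|^{2k}}{d(d+2)\cdots(d+2k-2)}.
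\]
The odd moments vanish, so
\[
m(u)=\sum_{k\ge0}\frac{\lambda^k}{k!}\prod_{j=0}^{k-1}\Big(1+\frac{2j}d\Big)^{-1}.
\]
This shows that $1\le m(u)\le e^\lambda$. Since $1+x\le e^x$, the product is at least $e^{-k(k-1)/d}$. Let $N$ be a Poisson variable with mean $\lambda$, so that $\E[N(N-1)]=\lambda^2$. By Jensen's inequality,
\[
m(u)\ge e^\lambda\,\E\, e^{-N(N-1)/d}\ge e^{\lambda-\lambda^2/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
This is the textbook argument. For a $\chi^2$ variable with $k$ degrees of freedom, $\E\, e^{\chi^2/4}=2^{k/2}$, so Markov's inequality gives $\Pr[\chi^2>16k]\le e^{-3k}$. Hence $\max_i\|v_i\|\le4\kappa\sqrt d$ except with probability $ne^{-3d}$.

Let $\hat W$ be the matrix with rows $\hat v_i$, so that $\|W\|\le\kappa\|\hat W\|$. The unit sphere has a $1/2$-net $\mathcal N$ with at most $5^d$ points, and $\|\hat W\|\le2\max_{y\in\mathcal N}\|\hat Wy\|$ \citep[Lemmas 5.2 and 5.3]{vershynin2010}. Each $\|\hat Wy\|^2$ is $\chi^2$ with $n$ degrees of freedom. Hence $\|W\|\le8\kappa\sqrt n$ except with probability $5^de^{-3n}\le e^{-n}$.
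\end{proof}

\end{document}
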